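# Critical Restricted Isometry Exponents of Scaled-Gradient Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaled-gradient hard thresholding (SGHT) takes a full step along the $q$ largest gradient entries and damps the others by a factor $\gamma$. We determine how strong a restricted isometry condition this damping requires as $\gamma\to0$. For the unit step size, the largest restricted isometry constant that guarantees recovery for all sparsity levels and all $q$ is $\gamma^{3/8+o(1)}$. For every fixed step size in $(1,2)$, it is $\gamma^{1/2+o(1)}$. The guarantees hold from any sparse initial point, and the matching counterexamples start from zero. In each case the two bounds differ by at most one logarithm.

**Index Terms.** Compressed sensing, hard thresholding, restricted isometry property, scaled gradient, worst-case analysis.

## I. Introduction

Compressed sensing seeks a $k$-sparse vector $x^*\in\mathbb R^n$ from measurements $y=Ax^*$, often through the problem
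$$\min_x\ \|y-Ax\|_2^2\quad\text{s.t.}\quad\|x\|_0\le k .$$
Iterative hard thresholding (IHT) [1] alternates a gradient step with a projection onto the constraint. It recovers $x^*$ when the restricted isometry constant of $A$ satisfies $\delta_{3k}<\varphi^{-1}$, where $\varphi=(\sqrt5+1)/2$ [2].

Several methods favor the largest gradient entries. Orthogonal matching pursuit with replacement [3] admits only $q$ new indices per iteration. It then refits all coefficients, and with a suitable step size it succeeds under a constant bound on $\delta_{2k}$. Partial gradient optimal thresholding has constant guarantees when $q\ge2k$ [4]. Meng and Zhao [5] recently proposed SGHT, which multiplies all but $q$ gradient entries by $\gamma$ and does no refitting. For every $q$ and suitable step sizes, they proved recovery when
$$\delta_{3k}<\tfrac12\big[(1+\gamma)\varphi^{-1}-(1-\gamma)\big].$$

However, this condition is empty for $\gamma\le\sqrt5-2\approx0.236$. Moreover, for $\gamma\le\varphi^{-2}\approx0.382$, all step sizes allowed in [5] lie in $(1,\varphi)$, whereas the experiments there use the unit step and values of $\gamma$ down to $0.1$. This raises the question of whether strong damping only slows SGHT down, or whether it also shrinks the class of matrices on which SGHT works, and if so, at what rate.

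We show that it shrinks the class, at a rate that depends on the step size $\lambda$. Let $\delta^*(\gamma,\lambda)$ be the recovery threshold defined in Section III, and put $\ell=\ln(1/\gamma)$. Our contributions, valid for all sufficiently small $\gamma>0$, are the following.

i) For the unit step,
$$c\,\gamma^{3/8}\ell^{-3/4}\le\delta^*(\gamma,1)\le C\gamma^{3/8}. \tag{1}$$

ii) For each fixed $\lambda\in(1,2)$,
$$c_\lambda\gamma^{1/2}\ell^{-1}\le\delta^*(\gamma,\lambda)\le C_\lambda\gamma^{1/2}. \tag{2}$$

iii) The lower bound in (2) also holds for $\lambda\in(0,1)$, and all the guarantees give linear convergence.

Two ingredients come from earlier work. Lemma 1 adapts the comparison of entering and leaving indices in [3]. Lemma 2 uses the classical Rademacher–Menshov dyadic decomposition; a related logarithm occurs in Oswald's analysis of successive over-relaxation [6], [7].

## II. The SGHT Algorithm

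### A. Iteration

Let $g^p=A^\top(y-Ax^p)$, and let $\Omega_p$ index $q$ entries of $g^p$ of largest magnitude. Set $z_i^p=1$ for $i\in\Omega_p$ and $z_i^p=\gamma$ otherwise, and let $Z^p=\operatorname{diag}(z^p)$. Step $p$ of SGHT is
$$u^p=x^p+\lambda Z^pg^p,\qquad x^{p+1}=\mathcal H_k(u^p),$$
where $\mathcal H_k$ keeps $k$ entries of largest magnitude. Ties may be broken arbitrarily.

### B. Notation

Fix $S\supseteq\operatorname{supp}(x^*)$ and $T_0\supseteq\operatorname{supp}(x^0)$, both of size $k$. Let $T_{p+1}$ be the $k$ indices kept at step $p$. Define
$$J_p=T_{p+1}\setminus T_p,\qquad R_p=T_p\setminus T_{p+1},\qquad U_p=T_p\cup T_{p+1},$$
$$t_p=\min_{i\in\Omega_p}|g_i^p|,\qquad \tau_p=\min_{i\in T_{p+1}}|u_i^p|.$$
Indices in $J_p$ *enter* and indices in $R_p$ are *dropped*. For coordinate $i$, step $p$ is a *reset* if $i\notin T_{p+1}$, a *refresh* if $i\in T_{p+1}\cap\Omega_p$, and a *drift* otherwise.

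With $E=I-A^\top A$, put
$$d^p=x^p-x^*,\qquad s^p=Ed^p,\qquad v^p=x^*+s^p,\qquad f_p=\|Ad^p\|^2 .$$
Then $g^p=s^p-d^p=v^p-x^p$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|w\|_{(k)}=\max_{|\Lambda|\le k}\|w_\Lambda\|$.

## III. Theoretical Analysis

**Definition 1** [8]. The restricted isometry constant $\delta_j$ of $A$ is the least $\delta\ge0$ with $\big|\|Aw\|^2-\|w\|^2\big|\le\delta\|w\|^2$ for all $j$-sparse $w$.

**Definition 2.** The threshold $\delta^*(\gamma,\lambda)$ is the supremum of those $\delta$ with the following property. For all dimensions, all $k$ and $q$, every $A$ with $\delta_{3k}\le\delta$, and every $k$-sparse $x^*$, every run of SGHT from $x^0=0$ converges to $x^*$.

In this section $\lambda\in(0,2)$ is fixed, and $c,C$ denote positive constants depending only on $\lambda$. We assume that $\delta_{3k}\le\delta$ and that $\gamma$ and $\delta\ell$ are sufficiently small. We use
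$$\|Ew\|_{(k)}\le\delta\|w\|\ \text{ for $2k$-sparse }w,\qquad \|g^p_{S\cup T_p}\|\ge(1-\delta)\|d^p\|. \tag{3}$$
The first inequality is standard [9, Ch. 6]. The second follows from $-\langle g^p,d^p\rangle=f_p$.

We begin with three auxiliary results about the quantities
$$D_p=\sum_{i\in U_p}z_i^p(g_i^p)^2,\qquad X_p=\|u^p_{R_p}\|^2,\qquad F_p=\|u^p_{\overline S}\|_{(k)} .$$
By (3), $D_p\le C\|d^p\|^2$. Since $|S\setminus T_{p+1}|=|T_{p+1}\setminus S|$, we also have
$$|S\setminus T_{p+1}|\,\tau_p^2\le\|u^p_{T_{p+1}\setminus S}\|^2\le F_p^2,\qquad X_p\le2F_p^2. \tag{4}$$

**Lemma 1.** There is $\varepsilon\in(0,\min\{1,\lambda\})$, depending only on $\lambda$, with the following properties. Call step $p$ *active* if $\tau_p>\varepsilon t_p$.

i) At every step, $f_{p+1}\le f_p-cD_p+CX_p$ and $X_p+\|x^{p+1}-x^p\|^2\le CD_p$.

ii) At an inactive step, $f_{p+1}\le f_p-cD_p$ and $D_p\ge c\min\{1,q/k\}\|d^p\|^2$.

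iii) At an active step, $D_p\ge c\gamma\|d^p\|^2$.

*Proof.* We omit the index $p$. Write $D=D'+D''$, where $D'$ is the contribution of $\Omega$. Pair the indices $i\in R$ bijectively with the indices $j\in J$. Each pair satisfies $|u_i|\le\tau\le\lambda z_j|g_j|$, so $X\le\lambda^2D$. The increment is $\Delta=\lambda(Zg)_U-u_R$, which gives the second claim of i). Moreover,
$$f_{p+1}-f_p=-2\lambda D+2\langle g,u_R\rangle+\|A\Delta\|^2 .$$
If a pair meets $\Omega$, then $g_i^2$ is at most the pair's contribution to $D'$. Otherwise $2|g_iu_i|\le\lambda\gamma(g_i^2+g_j^2)$. Hence, for fixed $\eta>0$ and small $\delta$,
$$2\langle g,u_R\rangle\le\eta D'+\lambda D''+C_\eta X,\qquad \|A\Delta\|^2\le(1+\eta)\lambda^2(D'+\gamma D'')+C_\eta X .$$
Since $\lambda^2<2\lambda$, a small $\eta$ proves i).

At an inactive step, the pairing gives $X\le\varepsilon^2D'+\lambda^2\gamma D''$. This term is absorbed in i) when $\varepsilon$ and $\gamma$ are small. An index $j\in\Omega\setminus U$ satisfies $\lambda|g_j|\le\tau\le\varepsilon|g_j|$, so $g_j=0$. Therefore
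$$D\ge\|g_\Omega\|^2\ge\min\{1,q/(2k)\}\|g_{S\cup T_p}\|^2,$$
and (3) proves ii).

At an active step, $|g_j|\le\tau/\varepsilon$ for every $j\notin U$. For $i\notin S$ we have $u_i=s_i-(1-\lambda z_i)g_i$. Thus (4) gives $\|g_{S\setminus U}\|\le(\delta\|d\|+\|g_U\|)/\varepsilon$. By (3), $\|d\|\le C\|g_U\|$, which proves iii). ∎

For an integer interval $W=[a,b]$, define
$$D(W)=\sum_{a\le p<b}D_p,\qquad \omega_i(W)=\max_{p,p'\in W}|s_i^p-s_i^{p'}| .$$

**Lemma 2.** If $b-a\le1/\gamma$, then $\|\omega(W)\|_{(k)}\le C\delta\ell\,D(W)^{1/2}$.

*Proof.* Suppose first that every subinterval $[a',b']$ of $W$ satisfies
$$\|x^{b'}-x^{a'}\|\le K\,D([a',b'])^{1/2}. \tag{5}$$
Each $[a,p]\subseteq W$ splits into dyadic intervals, measured from $a$, with at most one of each of $O(\ell)$ lengths. Hence $|s_i^p-s_i^a|$ is at most the sum, over these lengths, of the $\ell_2$ norm of all dyadic increments of $s_i$ of that length in $W$. Minkowski's inequality, (3) and (5) yield
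$$\|\omega(W)\|_{(k)}\le CK\delta\ell\,D(W)^{1/2}. \tag{6}$$

It remains to prove (5) with $K$ depending only on $\lambda$. We use induction on the length. Put $\omega=\omega([a,b-1])$ and
$$r_i^2=\sum_{a\le p<b}\Big(z_i^p(g_i^p)^2\,\mathbf 1_{i\in U_p}+(x_i^p)^2\,\mathbf 1_{i\in R_p}\Big).$$
Lemma 1 gives $\|r\|^2\le CD(W)$.

By Cauchy–Schwarz and $\gamma(b-a)\le1$, the drifts of coordinate $i$ have total length at most $2r_i$. Its values just before and after a reset are within $r_i$ of $0$. Its values just before and after a refresh are within $r_i+\omega_i$ of $v_i^a$. If both resets and refreshes occur, then some reset and some refresh are separated only by drifts, so $|v_i^a|\le4r_i+\omega_i$. In every case $|x_i^b-x_i^a|\le C(r_i+\omega_i)$.

Since $x^b-x^a$ is $2k$-sparse,
$$\|x^b-x^a\|\le C_1D(W)^{1/2}+C_1\|\omega\|_{(k)} .$$
The induction hypothesis makes (6) available on $[a,b-1]$. Taking $K=2C_1$ closes the induction, because $\delta\ell$ is small. ∎

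Let $L=\lfloor\varepsilon/(4\gamma)\rfloor$. For integers $0\le l\le p/L$, put $W_l(p)=[p-(l+1)L,\,p-lL]\cap[0,\infty)$.

**Lemma 3.** There is $\varrho\in(0,1)$, depending only on $\lambda$, such that $(1-\gamma)^L\le\varrho$ and
$$F_p\le C\Big(\varrho^{p/L}\|d^0\|+\delta\|d^p\|+\delta\ell\sum_l\varrho^lD(W_l(p))^{1/2}\Big).$$

*Proof.* Put $c_1=\min\{\lambda,2-\lambda\}$ and choose $\varrho<1$ with $(1-c_1\gamma)^L\le\varrho$ for all small $\gamma$. For $i\notin S$,
$$|x_i^{j+1}|\le|u_i^j|\le(1-c_1z_i^j)|x_i^j|+\lambda z_i^j|s_i^j| .$$
Unroll this recursion. By telescoping, the coefficients of the terms $|s_i^j|$ with $j\le p-lL$ sum to at most $(\lambda/c_1)\varrho^l$. For $j\in W_l(p)$, we have $|s_i^j|\le|s_i^p|+\sum_{l'\le l}\omega_i(W_{l'}(p))$. Now apply (3) and Lemma 2. ∎

### A. Recovery Guarantee for General Step Sizes

**Theorem 1.** For every $\lambda\in(0,2)$ there are $c_0,\gamma_0>0$ such that, if $0<\gamma\le\gamma_0$ and
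$$\delta_{3k}\le\delta:=c_0\gamma^{1/2}\ell^{-1},$$
then SGHT converges linearly to $x^*$ for every $q$ and every $k$-sparse $x^0$.

*Proof.* At an active step, (4), Lemma 1 iii) and Lemma 3 give
$$X_p\le C\Big(\varrho^{2p/L}\|d^0\|^2+\delta^2\gamma^{-1}D_p+\delta^2\ell^2\sum_l\varrho^lD(W_l(p))\Big).$$
For fixed $l$, each $D_j$ occurs in $D(W_l(p))$ for at most $L$ values of $p$. Therefore
$$\sum_{p\le P,\ p\text{ active}}X_p\le C\gamma^{-1}\|d^0\|^2+Cc_0^2\sum_{p\le P}D_p .$$
Sum Lemma 1 i) over the active steps and Lemma 1 ii) over the others. For small $c_0$, we obtain $\sum_pD_p\le C\gamma^{-1}\|d^0\|^2$. The lower bounds on $D_p$ then give
$$\sum_p\|d^p\|^2\le K\|d^0\|^2,\qquad K=C\gamma^{-1}\max\{\gamma^{-1},k/q\}.$$
The same bound holds starting from any iterate. Hence the tails of this series contract by the factor $1-1/K$ at each step. ∎

### B. Recovery Guarantee for the Unit Step

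Now let $\lambda=1$, so that $u_i^p$ lies between $x_i^p$ and $v_i^p$. Set
$$\delta=c_0\gamma^{3/8}\ell^{-3/4},\qquad\theta=\delta^{2/3},\qquad\kappa=\theta\delta^2\ell^2/\gamma=c_0^{8/3}.$$
We choose $c_0$ small first and then $\gamma$ small. In particular, $\delta^2\ge\gamma$ and $\gamma/\theta$ is small.

The next lemma improves the trivial bound on $D(W)$ by the factor $\theta$. Its proof shows that exchanges can be frequent only when $t_p$ is barely above $\tau_p$ or smaller, and that the decay of incorrect coefficients makes this situation hard to maintain.

**Lemma 4.** Let $W=[a,b]$ with $b-a\le L$, and let $M=\max_{p\in W}\|d^p\|$. Then $D(W)\le CY$, where $Y=\theta M^2/\gamma$.

*Proof.* Write $D=D(W)$. Lemma 1 gives
$$D\le CM^2+C\sum_{a\le p<b}X_p. \tag{7}$$
Call $p\in[a,b)$ a *gap step* if $t_p>(1+\theta)\tau_p$, and a *tight step* otherwise.

*Gap steps.* Put $\Gamma_p=\|u^p_{J_p}\|^2-X_p$, which is nonnegative at every step. At a gap step, pair $i\in R_p$ with $j\in J_p$. If $j\in\Omega_p$, then $u_j^2-u_i^2\ge\theta u_i^2$. Otherwise $u_i^2\le\gamma^2g_j^2$. Thus
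$$X_p\le\Gamma_p/\theta+\gamma D_p .$$

We bound the sum of $\Gamma_p$ over all of $[a,b)$. Entries of indices outside $S$ contribute at most $L\delta^2M^2$. Entries outside $\Omega_p$ contribute at most $\gamma D$. For the remaining entries, fix $i\in S$. Let $p_1<\dots<p_N$ be the steps at which $i\in J_p\cap\Omega_p$, with entering values $e_j=x_i^*+s_i^{p_j}$.

For $j<N$, let $e_j'$ be the value of $u_i$ at the first drop after $p_j$. Then
$$|e_j'-x_i^*|\le\max_{p_j\le p<p_{j+1}}|s_i^p| .$$
If $i\in T_a$, let $e_N'$ be the value of $u_i$ at its first drop in $W$, which precedes $p_1$. Otherwise put $e_N'=0$. In both cases $|e_N'-x_i^*|\le|d_i^a|+\max_{a\le p<b}|s_i^p|$. The drops used are distinct, and
$$\sum_j(e_j-e_j')^2\le C\Big((d_i^a)^2+\sum_{a\le p<b}(s_i^p)^2\Big).$$
Summed over $i\in S$, the right-hand side is at most $C\delta^2M^2/\gamma$. The squares $e_j^2$ sum to at most $D$. Using $e^2-e'^2\le2|e||e-e'|$, Cauchy–Schwarz and $\delta^2=\theta^3$, we obtain
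$$\sum_{\text{gap}}X_p\le C\sqrt{YD}+Y+2(\gamma/\theta)D. \tag{8}$$

*Tight steps.* Let $w_i^j$ be the distance from $x_i^j$ to the segment joining $0$ and $x_i^*$. By convexity, the distance from $u_i^j$ to this segment is at most $\max\{w_i^j,|s_i^j|\}$. The same bound holds for $w_i^{j+1}$, and a reset makes $w_i^{j+1}=0$.

Put $h=\lceil8\theta/\gamma\rceil$. Consider tight steps $p<p'$ with $p'-p\ge h$, and define
$$\sigma_i=\max_{p\le j\le p'}|s_i^j|,\qquad\Lambda=\bigcup_{p<j\le p'}R_j .$$
The preceding observations imply
$$\|w^{p+1}_\Lambda\|^2\le\|w^{p+1}\|^2-\|w^{p'+1}\|^2+\|\sigma\|_{(k)}^2. \tag{9}$$
We claim that
$$X_{p'}\le C\big(\|w^{p+1}_\Lambda\|^2+\|\sigma\|_{(k)}^2+\theta M^2\big). \tag{10}$$
Write $\tau=\tau_{p'}$. We may assume $\tau>0$, and we distinguish two cases.

*Case 1: every $i\in T_{p'+1}\setminus S$ has $\sigma_i>\tau/8$ or $|s_i^p|>\theta\tau$.* Then
$$\|u^{p'}_{R_{p'}\cap S}\|^2\le|T_{p'+1}\setminus S|\,\tau^2\le64\|\sigma\|_{(k)}^2+\delta^2M^2/\theta^2 .$$
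For $i\in R_{p'}\setminus S$, we have $|u_i^{p'}|\le\max\{w_i^{p+1},\sigma_i\}$. Together these bounds give (10).

*Case 2: some $i_0\in T_{p'+1}\setminus S$ has $\sigma_{i_0}\le\tau/8$ and $|s_{i_0}^p|\le\theta\tau$.* A reset or refresh of $i_0$ during $[p,p']$ would force $|x_{i_0}^{p'+1}|\le\tau/8$. So every step $j\in[p,p']$ is a drift for $i_0$, and $|x_{i_0}^j|\ge\tau$. Consequently,
$$t_j\ge|g_{i_0}^j|\ge7\tau/8,\qquad|x_{i_0}^{j+1}|\le(1-7\gamma/8)|x_{i_0}^j|. \tag{11}$$
Since $p$ is tight,
$$|x_{i_0}^p|\le t_p+\theta\tau\le(1+\theta)\tau_p+\theta|x_{i_0}^p| .$$
Introduce the more slowly decaying barrier $\beta_j=\tau_p(1-\gamma/2)^{j-p-1}$. By (11) and the choice of $h$,
$$\tau\le|x_{i_0}^{p'+1}|\le\frac{1+\theta}{1-\theta}\,e^{-3\theta}\beta_{p'+1}<\beta_{p'+1}.$$

Let $j_0$ be the last step in $[p,p']$ with $\tau_{j_0}\ge\beta_{j_0+1}$. Step $p$ qualifies and step $p'$ does not. At least $|R_{p'}|$ indices of $T_{j_0+1}$ are dropped during $(j_0,p']$, because those never dropped lie in $T_{p'}\setminus R_{p'}$.

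Each such index $i$ starts at or above the barrier and is below it when dropped. Hence some $j\in(j_0,p']$ satisfies $|x_i^j|\ge\beta_j>\tau$ and $|u_i^j|<\beta_{j+1}$. By symmetry, assume $x_i^j>0$. Then $-z_i^jg_i^j>\gamma\tau/2$. It follows that $-g_i^j\ge\tau/2$: directly if $i\notin\Omega_j$, and by (11) if $i\in\Omega_j$. Therefore
$$w_i^{p+1}+\sigma_i\ge w_i^j\ge\min\{x_i^j,d_i^j\}\ge\tau/2-\sigma_i .$$
Thus $\tau\le2w_i^{p+1}+4\sigma_i$ for at least $|R_{p'}|$ indices of $\Lambda$. Since $X_{p'}\le|R_{p'}|\tau^2$, this proves (10).

By (3) and Lemma 2,
$$\|\sigma\|_{(k)}^2\le2\delta^2M^2+C\delta^2\ell^2D([p,p']).$$
Apply (9) and (10) to consecutive tight steps in one residue class modulo $h$. The terms $\|w^{p+1}\|^2\le M^2$ telescope, and the first tight step of the class contributes at most $CM^2$. Summing over the $h$ classes gives
$$\sum_{\text{tight}}X_p\le C\big(hM^2+h\delta^2\ell^2D+L\theta M^2\big)\le C(Y+\kappa D). \tag{12}$$
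Insert (8) and (12) into (7). Since $M^2\le Y$ and both $\kappa$ and $\gamma/\theta$ are small, we conclude that $D\le CY$. ∎

**Theorem 2.** There are absolute constants $c_0,\gamma_0>0$ such that, if $0<\gamma\le\gamma_0$ and
$$\delta_{3k}\le c_0\gamma^{3/8}\ell^{-3/4},$$
then SGHT with $\lambda=1$ converges linearly to $x^*$ for every $q$ and every $k$-sparse $x^0$.

*Proof.* Let $p\ge L$ be active, and put $\sigma_i=\max_{j\in W_0(p)}|s_i^j|$. Since $|v_i^p-u_i^p|\le t_p<\tau_p/\varepsilon$, every coordinate satisfies
$$|x_i^*|\le\sigma_i+(2/\varepsilon)\max\{|u_i^p|,\tau_p\}. \tag{13}$$
With (4), this gives $\|d^{p+1}_{S\setminus T_{p+1}}\|\le\|\sigma\|_{(k)}+CF_p$.

For $i\in T_{p+1}$, consider steps $p+1-L,\dots,p$.

- If all are drifts, then $|d_i^{p+1}|\le\varrho|d_i^{p+1-L}|+\sigma_i$.
- If the last non-drift is a refresh, then $|d_i^{p+1}|\le\sigma_i$.
- If it is a reset, then $\tau_p\le|u_i^p|\le(\varepsilon/4)(|x_i^*|+\sigma_i)$. By (13), $|x_i^*|\le3\sigma_i$, so $|d_i^{p+1}|\le4\sigma_i$.

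Hence $\|d^{p+1}\|\le\varrho\|d^{p+1-L}\|+C(F_p+\|\sigma\|_{(k)})$. Lemmas 2–4 and $\delta\le\sqrt\kappa$ now yield
$$\|d^{p+1}\|\le\varrho\|d^{p+1-L}\|+C\varrho^{p/L}\|d^0\|+C\sqrt\kappa\sum_l\varrho^l\max_{j\in W_l(p)}\|d^j\|. \tag{14}$$

By Lemma 1 ii), we can choose $\nu<1$ such that $\nu^L\ge\sqrt\varrho$ and $f_{p+1}\le\nu^2f_p$ at inactive steps. We prove $\sqrt{f_p}\le K\nu^p$ by induction, taking $K$ large enough to cover $p\le L$. Inactive steps preserve the bound. At an active step, (14) gives
$$\sqrt{f_{p+1}}\le\Big[\sqrt{\tfrac{1+\delta}{1-\delta}}\,\big(\sqrt\varrho+C\sqrt\kappa\big)K+C\|d^0\|\Big]\nu^{p+1}.$$
The bracket is at most $K$ when $\kappa$ and $\delta$ are small and $K$ is large. ∎

## IV. Matching Counterexamples

In each example we construct a symmetric matrix $E$ with $\|E\|<1$ and take $A=(I-E)^{1/2}$. All restricted isometry constants of $A$ are then at most $\|E\|$. To obtain underdetermined examples, take the direct sum with a wide matrix whose $\delta_{3k}$ is equally small and extend $x^*$ by zero. The added coordinates remain zero. Auxiliary letters from Section III are reused below.

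### A. Step Sizes Between One and Two

**Theorem 3.** Fix $\lambda\in(1,2)$. For all small $\gamma$, there is an instance with $q=1$ and $\delta_{3k}\le C_\lambda\sqrt\gamma$ on which no run of SGHT from zero converges to $x^*$.

*Proof.* Put $\mu=\min\{\lambda-1,2-\lambda\}/10$ and $K=5/(\lambda-1)$. An integer $N\le1/\gamma$ of order $1/\gamma$ is chosen below. On the coordinates $0,1,\dots,N$, take
$$k=N,\qquad x^*=(0,1,\dots,1),\qquad E=\tfrac KN\big(e_0x^{*\top}+x^*e_0^\top\big),$$
where $e_0$ is the unit vector of coordinate $0$. Then $\|E\|=K/\sqrt N$, and
$$v_0=\tfrac KN\sum_{i\ge1}(x_i-1),\qquad v_i=1+\tfrac KNx_0\quad(i\ge1).$$
Call an entry $i\ge1$ *low* if $0\le x_i\le\mu/4$ and *high* if $|x_i-\lambda|\le\mu$. We prove by induction that each such entry is always low or high. This rules out convergence to $x^*$.

Suppose the assertion holds through time $p$. Up to that time, $|v_0|\le K$, so $|x_0|\le\lambda K/(2-\lambda)$ and $v_i=1+O(1/N)$ for $i\ge1$. Call the index in $\Omega$ *selected*. Before thresholding, an unselected entry $i\ge1$ moves toward $1$ by at most $3\gamma$. A selected low entry moves to within $\mu/2$ of $\lambda$.

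A low entry has a larger gradient magnitude than any high entry. If no entry is low, then $x_0=0$ and $g_0\ge4$. Thus a high entry is never selected, and the selected gradient has magnitude at least $1/2$.

Suppose coordinate $0$ is selected. If $x_0=0$, it is retained, since $|u_0|$ exceeds the updated value of a low entry or, if there is none, of every entry. If $x_0\ne0$, another coordinate is zero, so coordinate $0$ can be discarded only if $|u_0|\le3\gamma$. Meanwhile $v_0$ changes by $O(1/N)$. The next value of $g_0$ is therefore $(1-\lambda)g_0+O(1/N)$. Since $g_0$ is bounded, there is an integer $C_2=C_2(\lambda)$ such that any $C_2$ consecutive steps include the selection of a low entry.

Choose $N=\lfloor\mu/(12C_2\gamma)\rfloor$ and $P=C_2N$, so that $3\gamma P\le\mu/4$. If $p<P$, then at time $p+1$ each entry $i\ge1$ has moved by at most $\mu/4$ from zero or from a value within $\mu/2$ of $\lambda$. The assertion follows.

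If $p\ge P$, count at each time $j\in[p-P,p]$ the entries $i\ge1$ with
$$x_i^j\ge\lambda-\mu/2-3\gamma(j-p+P).$$
The gradient update never lowers this count, and it raises the count whenever a low entry is selected. Thresholding discards a smallest coordinate, so it can lower the count only from $N$ to $N-1$. Hence at least $N-1$ entries are at least $\lambda-3\mu/4$ at time $p$. These are high or zero at time $p+1$.

If the remaining entry is zero at time $p$, it becomes low or high. If it is nonzero, then $x_0=0$ and $g_0\ge4$, so coordinate $0$ is selected and retained. The remaining entry is then either discarded or at least $\lambda-3\mu/4-3\gamma$, and in the latter case it is high. This completes the induction. ∎

### B. The Unit Step

**Theorem 4.** For all small $\gamma$, there is an instance with $q<k$ and $\delta_{3k}\le C\gamma^{3/8}$ on which SGHT with $\lambda=1$ and $x^0=0$ enters a nonconstant periodic orbit after one step. The run does not depend on tie-breaking.

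*Proof.* We use two modules. In each, a set of *carrier* coordinates is exchanged forever and periodically renews the errors on a set of *blocks*. The blocks of module 1 lie outside $\operatorname{supp}(x^*)$ and keep most carriers out of the support of the iterate. The errors on the blocks of module 2 hold those of module 1 above the thresholding level.

*Step 1: Parameters.* Choose powers of two
$$N_1\in[\gamma^{-3/4},2\gamma^{-3/4}),\qquad N_2\in\big(\tfrac1{20\gamma},\tfrac1{10\gamma}\big].$$
Put
$$b=N_2,\quad r=N_1b/32,\quad\eta=\sqrt{b/r},\quad\theta=\gamma N_1,\quad\rho=1-\gamma,\quad\nu=1-\gamma\eta .$$
Then $\eta\asymp\gamma^{3/8}$ and $\theta\asymp\gamma^{1/4}$.

For a module of period $N\in\{N_1,N_2\}$, we define sequences on $\mathbb Z_N$. Let $(Q_1,Q_2,Q_3)=(2+\zeta,-3-\zeta,1)$ and $Q_j=0$ otherwise, where $\zeta\in(0,\gamma)$ is chosen in Step 5. Set
$$K_j=Q_j-\rho Q_{j+1},\qquad P_j=K_j+\nu K_{j-1}.$$
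Then $\sum_jK_j=0$. The sequence $P$ is supported on $0,\dots,4$, where it equals $(-2,3,1,-3,1)+O(\gamma)$, and $P_4=\nu$. Define
$$H_j=P_{j-1}\quad(1\le j\le5),\qquad H_j=\nu\rho^{j-5}\quad(5\le j\le N).$$
In particular, $H_0=H_N\in[0.89,1)$.

The sequence $G_j=H_j-\rho H_{j-1}$ is supported on $1,\dots,5$, where it equals $(-2-H_0,5,-2,-4,4)+O(\gamma)$. Consequently,
$$B_l:=\sum_jK_jH_{l+j}=\sum_jQ_jG_{l+j}$$
is bounded and supported on $-2\le l\le4$, and
$$B_{-1}-B_2=(11+3H_0)-12+O(\gamma)>0. \tag{15}$$

*Step 2: One module.* The carriers form eight pools of $2r$ coordinates each. Choose mutually orthogonal vectors $\chi_j$, $j\in\mathbb Z_N$, such that $\chi_j$ has entries $\pm1$ with sum zero on pool $j\bmod8$ and vanishes elsewhere. Distinct nonconstant Walsh vectors on each pool will do. Let $\xi_j$ be the indicator of $\{\chi_j=1\}$, so that $\langle\chi_i,\xi_j\rangle=r\,\mathbf 1_{i=j}$.

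Let $V$ send $\chi_j$ to $\chi_{j+1}$ and each pool indicator to the next, and let it vanish on the orthogonal complement of these vectors. Then $\|V\|=1$, $V\xi_j=\xi_{j+1}$ and $V^\top\xi_j=\xi_{j-1}$.

The module also has $N$ blocks of $b$ coordinates each, with indicators $\beta_j$, $j\in\mathbb Z_N$. With the carriers listed first, its part of $E$ is
$$\begin{pmatrix}\eta(V+V^\top)-\psi I&\Phi^\top\\ \Phi&0\end{pmatrix},\qquad\Phi=\frac1r\sum_{i,j}K_j\beta_{i-j}\chi_i^\top,$$
where $\psi=\eta\nu+\eta^2(B_0-B_{-1})$. Since $\|\Phi\|\le\sqrt2\,\eta\sum_j|K_j|$, this matrix has norm $O(\eta)$.

Put $a=1-\eta-\eta^2B_{-1}$, and let $x^*$ equal $a/(1-2\eta+\psi)$ on every carrier. With an offset $\sigma$ fixed in Step 3, the proposed orbit is
$$x^p=\xi_p+\nu\xi_{p-1}\ \text{ on carriers},\qquad d^p=\sum_j(\sigma+H_j)\beta_{p-j}\ \text{ on blocks}. \tag{16}$$
Multiplying $d^p$ by the module's matrix gives $\sum_jP_j\beta_{p-j}$ on the blocks. On the carriers, using $\sum_jK_j=0$, we find
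$$v^p=a\mathbf 1+\eta(\xi_{p+1}+\nu\xi_p+\xi_{p-1}+\nu\xi_{p-2})-\psi(\xi_p+\nu\xi_{p-1})+\eta^2\sum_{l=-2}^4B_l\chi_{p-l}.$$
The seven vectors in the last sum lie in different pools. This gives the following values.

| Carriers | $x_i^p$ | $v_i^p$ |
|---|---|---|
| $\operatorname{supp}\xi_{p+1}$ | $0$ | $1$ |
| $\operatorname{supp}\xi_p$ | $1$ | $1-\eta$ |
| $\operatorname{supp}\xi_{p-1}$ | $\nu$ | $1-\eta+O(\eta^2)$ |
| $\operatorname{supp}\xi_{p-2}$ | $0$ | $1-\eta(1-\nu)-\eta^2(B_{-1}-B_2)$ |
| all others | $0$ | $1-\eta+O(\eta^2)$ |

By (15), the gradient equals $1$ on $\operatorname{supp}\xi_{p+1}$ and has magnitude below $1$ on every other carrier.

*Step 3: Coupling the modules.* Let $\mathbf 1_1,\mathbf 1_2$ indicate all block coordinates of modules 1 and 2. Add $\alpha(\mathbf 1_1\mathbf 1_2^\top+\mathbf 1_2\mathbf 1_1^\top)$ to $E$. Let $\bar H_1,\bar H_2\ge0.8$ be the means of the two sequences $H$. Take the offset $\sigma_1=2\theta$ in module 1, and choose $\alpha$ and $\sigma_2$ so that
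$$\sigma_2=\alpha N_1b(\sigma_1+\bar H_1),\qquad\sigma_1=\alpha N_2b(\sigma_2+\bar H_2).$$
After substitution for $\sigma_2$, the last expression increases from $0$ to $\infty$ with $\alpha\ge0$. So a solution exists, and it satisfies $\alpha\le3\theta/(N_2b)$. On the blocks of each module we now have
$$s^p=\sum_j(\sigma+P_j)\beta_{p-j}.$$
Moreover,
$$\|E\|\le C\eta+3\theta\sqrt{N_1/N_2}=O\big(N_1^{-1/2}+(\gamma N_1)^{3/2}\big)=O(\gamma^{3/8}).$$
The choice $N_1\asymp\gamma^{-3/4}$ balances these two terms.

*Step 4: Verification of the orbit.* Let $x^*$ vanish on the blocks of module 1. On the blocks of module 2, let its entries be any numbers large enough in magnitude that $|x_i^p|>1$ for all $p$. Their values do not affect $d^p$ or $s^p$. Take
$$q=2r+10b,\qquad k=4r+(N_1+N_2)b .$$
Then $q<k$, and $\|x^*\|_0=32r+N_2b\le k$.

On block $p-j$ the gradient is $P_j-H_j$. Its magnitude is at least $2-O(\gamma)$ for $0\le j\le4$, and at most $\nu<1$ otherwise. Thus $\Omega_p$ consists exactly of these five blocks and $\operatorname{supp}\xi_{p+1}$ in each module. By the definition of $H$, the update changes the error on block $p-j$ from $\sigma+H_j$ to $\sigma+H_{j+1}$.

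In module 1, we have $H_j\ge1-\gamma-\theta$ for $5\le j\le N_1$, and $(H_1,\dots,H_4)=(-2,3,1,-3)+O(\gamma)$. Since $\sigma_1=2\theta$ and $\gamma=o(\theta)$, all block entries of $u^p$ have magnitude above $1$.

On the carriers, $u^p$ equals $1$ on $\operatorname{supp}\xi_{p+1}$ and $\nu$ on $\operatorname{supp}\xi_p$, and it has magnitude below $\nu$ elsewhere. Hence $\mathcal H_k(u^p)$ is uniquely determined and equals (16) at time $p+1$. The orbit has period $N_2$.

*Step 5: Reaching the orbit from zero.* Let $\hat x=x^*+d^0$ be the orbit point with $p=0$, and put
$$\pi=(I-E)x^*-\hat x/\gamma .$$
We first arrange that $\pi\perp d^p$ for every point of the orbit. This is equivalent to
$$\langle x^*,\rho d^p+\gamma s^p\rangle=-\langle d^0,d^p\rangle,\qquad p\in\mathbb Z_{N_2}. \tag{17}$$
Regard (17) as a linear system for the $N_2$ block sums of $x^*$ in module 2. Its matrix is circulant, with entries $\sigma_2+\rho H_j+\gamma P_j$. The eigenvalue at $z=1$ is positive. At any other $N_2$-th root of unity $z$, the eigenvalue is affine in $\zeta$ with slope
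$$(\rho z+\gamma)(1+\nu z)(1-\rho/z)(z-z^2)\ne0 .$$
So (17) is solvable for all but finitely many $\zeta$, and we fix such a $\zeta$. Adding a large constant on half of each block of module 2 and subtracting it on the other half preserves the block sums. It also meets the size requirement of Step 4.

Now append $q$ coordinates with signal value $M$, and replace $k$ by $k+q$. Couple one of them to the old coordinates by extending $E$ to
$$\begin{pmatrix}E&\pi/M\\ \pi^\top/M&-\langle\pi,x^*\rangle/M^2\end{pmatrix}.$$
The other new rows and columns are zero. For large $M$, the norm is still $O(\gamma^{3/8})$.

At the origin, $g$ equals $\hat x/\gamma$ on the old coordinates and $M$ on the new ones. For large $M$, the new coordinates form $\Omega_0$, so the first iterate is exactly $(\hat x,M,\dots,M)$. From then on the new coordinates have zero error and, since $\pi\perp d^p$, zero gradient. They are always retained, and the old coordinates follow (16) forever. ∎

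Theorems 2 and 4 prove (1), and Theorems 1 and 3 prove (2).

## V. Summary

We determined how the restricted isometry threshold of SGHT vanishes with the damping factor. In the worst case over $k$ and $q$, its exponent is $3/8$ for the unit step and $1/2$ for every fixed step in $(1,2)$. Thus no condition independent of $\gamma$ guarantees recovery at these step sizes. Under strong damping, the unit step tolerates a polynomially larger isometry constant than any fixed step in $(1,2)$. The results concern exact measurements. They leave open the logarithmic factors in (1) and (2), and whether Theorem 1 is sharp for $\lambda<1$.

## References

[1] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, no. 3, pp. 265–274, 2009.

[2] Y.-B. Zhao and Z.-Q. Luo, "Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms," arXiv:2007.01451.

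[3] P. Jain, A. Tewari, and I. S. Dhillon, "Orthogonal matching pursuit with replacement," arXiv:1106.2774.

[4] N. Meng, Y.-B. Zhao, and M. Kočvara, "Partial gradient optimal thresholding algorithms for a class of sparse optimization problems," arXiv:2107.04319.

[5] N. Meng and Y.-B. Zhao, "Scaled-gradient hard thresholding algorithms for sparse signal recovery," arXiv:2610.41302.

[6] P. Oswald, "On the convergence rate of SOR: A worst case estimate," *Computing*, vol. 52, no. 3, pp. 245–255, 1994.

[7] P. Oswald and W. Zhou, "Random reordering in SOR-type methods," arXiv:1510.04727.

[8] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.

[9] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
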